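# Model-Based RL for Mean-Field Games Is Statistically Equivalent to Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For a finite model class $\mathcal M$, Huang, He and Krause (2024) learn a Nash equilibrium of a mean-field game (MFG) by solving about $\log|\mathcal M|$ single-agent problems. We determine this overhead for every function class. Let the dynamics depend, in a known Lipschitz way, on an unknown function from a class $\mathcal F$. At fixed horizon, the worst-case overhead is the sequential fat-shattering dimension of $\mathcal F$, up to logarithmic factors and a constant change of scale. Consequently, when the single-agent problems are easy, *equilibria can be learned at a cost independent of the number of states $S$ if and only if $\mathcal F$ is online learnable*. We also prove a trichotomy: for every class, that cost is $O(1)$, $S^{1+o(1)}$ or $e^{\Theta(S)}$. The lower bounds come from a tree code that makes the paths of an arbitrary shattered tree locally testable.

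## 1 Introduction

Once the population of an MFG is frozen, each agent faces an ordinary Markov decision process (MDP). Finding a Nash equilibrium (NE) requires more, because the learner must also locate a population that reproduces itself.

Huang, He and Krause (2024), HHK below, asked whether this extra task makes MFGs statistically harder than single-agent RL. They showed that $\log_2|\mathcal M|+1$ single-agent problems suffice, with no contractivity or monotonicity assumption. They also observed that $\log|\mathcal M|$ can be exponential in $S$, and they gave no lower bound for games. Their result therefore leaves open which classes are tractable:

> **For which function classes is learning an equilibrium harder than single-agent RL, and by how much?**

We answer this in the distribution-free sense familiar from supervised learning: the function class is fixed, and we take the worst case over the known parts of the game. Our contributions are the following.

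- In Sec. 3 we introduce the *sequential model dimension*. It never exceeds $\log_2|\mathcal M|$, and it is controlled by the sequential fat-shattering dimension $\mathrm{sfat}(\mathcal F)$ of the underlying class.
- In Sec. 4 we show that this dimension, plus one, bounds the number of single-agent problems needed. We also state our main results: a sample complexity of $\widetilde\Theta(\mathrm{sfat}_{\Theta(\varepsilon)}(\mathcal F)/\varepsilon^2)$, and the trichotomy.
- In Sec. 5, the technical core, we prove the matching lower bound **for every class**. The hard games have horizon three and Lipschitz constant one, and each of their single-agent problems amounts to estimating a few coins.

### 1.1 Related Work

**Mean-Field Games.** HHK, building on Huang, Yardim and He (2024), is the closest work. Both papers pay for $\log|\mathcal M|$, as does the recent offline analysis of Makkar et al. (2026). Hu and Zhang (2024) avoid model classes by assuming monotonicity. The PPAD-hardness results of Yardim, Goldman and He (2024) concern computation in a known game. For general multi-agent learning, Foster et al. (2023) give upper and lower bounds that are separated by an estimation term. We know of no earlier characterization of the function classes that permit equilibrium learning.

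**Online Learning.** The dimension we use is due to Littlestone (1988) and to Rakhlin, Sridharan and Tewari (2015). Hanneke, Livni and Moran (2021) and Assos et al. (2023) apply it to the strategies of one game, whereas we apply it to a family of candidate games. Our algorithm combines Littlestone's rank argument with the bridge policy of HHK. Komargodski, Naor and Yogev (2019) use a related halving argument for total search problems. Anderson and Benedikt (2025) show that expectations preserve online learnability. Prop. 3.2(ii) is a bound of this kind, proved by counting leaves as in Bhaskar (2021). Our three regimes parallel those of Hanneke, Moran and Shafer (2023) for transductive learning.

**Lower Bounds.** Hardness for arbitrary classes of large Littlestone dimension is often derived by extracting thresholds (Hodges, 1981; Alon et al., 2019). That route is too weak here. The class $\{0,1\}^D$ has dimension $D$ but contains chains of only $D+1$ thresholds, which binary search resolves in $O(\log D)$ steps. We use random tree codes instead, in the spirit of Schulman (1996). Hiding a path in a fixed-point problem is due to Hirsch, Papadimitriou and Vavasis (1989). Babichenko (2016) applied this to Nash equilibria, and Rubinstein (2016) placed the path on an error-correcting code. We borrow these ideas and give a self-contained construction for MFGs.

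## 2 Background

**Notation.** We write $[t]_+=\max\{t,0\}$ and $\mathrm{clip}(t)=\min\{1,[t]_+\}$. The letters $c,C$ denote positive absolute constants. Accuracy and confidence parameters lie in $(0,1)$.

### 2.1 Mean-Field Games

A model $M$ has finite state and action spaces $\mathcal S,\mathcal A$, a horizon $H$, an initial law $\mu_1$, kernels $P_{M,h}(\cdot|s,a,\mu)$ and rewards $r_h(s,a,\mu)\in[0,1/H]$. Only the kernels are unknown. A Markov policy $\pi$ generates densities by $\mu^\pi_{M,1}=\mu_1$ and
$$\mu^\pi_{M,h+1}=\sum_{s,a}\mu^\pi_{M,h}(s)\,\pi_h(a|s)\,P_{M,h}(\cdot|s,a,\mu^\pi_{M,h}).$$
Substituting these densities into the kernels and rewards gives the *frozen MDP* $M(\pi)$. Let $\mathbb P_{\tilde\pi,M(\pi)}$ be the law of the state-action trajectory of $\tilde\pi$ in $M(\pi)$. The policy $\pi$ is an $\varepsilon$-NE if it is $\varepsilon$-optimal in $M(\pi)$.

**Assumption A (Realizability).** The true model $M^*$ lies in a known, possibly infinite, class $\mathcal M$.

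**Assumption B (Lipschitz continuity).** In the $\ell_1$ norm, the kernels of every $M\in\mathcal M$ are $L_T$-Lipschitz in $\mu$, and the rewards are $L_r$-Lipschitz in $\mu$.

Following HHK, a query $(\tilde\pi,\pi)$ returns one trajectory from $\mathbb P_{\tilde\pi,M^*(\pi)}$. Let $N(\mathcal M,\varepsilon)$ be the least number of queries with which some algorithm finds an $\varepsilon$-NE with probability $2/3$, for every $M^*\in\mathcal M$.

**Definition 2.1 (Single-agent cost).** Let
$$d_\pi(M,M')=\max_{\tilde\pi}\mathrm{TV}\big(\mathbb P_{\tilde\pi,M(\pi)},\mathbb P_{\tilde\pi,M'(\pi)}\big).$$
The cost $n_{\mathcal M}(\eta,\delta)$ is the least $n$ with the following property. For each $\pi$, some algorithm makes $n$ queries of the form $(\cdot,\pi)$ and, for every $M^*\in\mathcal M$, returns $\widehat M\in\mathcal M$ with $d_\pi(\widehat M,M^*)\le\eta$ with probability $1-\delta$.

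HHK's single-agent subroutine solves this task. For finite classes, they bound its cost using their partial model-based eluder dimension (P-MBED), which is the largest eluder dimension of a class of frozen kernels.

### 2.2 Games Built on a Function Class

Fix any class $\mathcal F\subseteq[0,1]^{\mathcal X}$.

**Definition 2.2 (Environment).** For $L\ge1$, an $(H,L)$-environment is a known rule assigning a model $M_g$ to each $g:\mathcal X\to[0,1]$. These models differ only in their kernels, and satisfy two conditions.

1. The class $\mathcal M=\{M_f:f\in\mathcal F\}$ satisfies Assumption B with $L_T=L_r=L$.
2. For each $(h,s,a,\mu)$ there is a finitely supported law $\phi$ on $\mathcal X$ such that, for all $g,g'$,
$$\|P_{M_g,h}(\cdot|s,a,\mu)-P_{M_{g'},h}(\cdot|s,a,\mu)\|_1\le L\,\mathbb E_{x\sim\phi}|g(x)-g'(x)|.$$

In the typical example, an agent draws a feature $x$ that depends on $(s,a,\mu)$, and then moves by a known kernel that is Lipschitz in the number $f(x)$. All our hard instances have this form.

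To isolate the cost of equilibrium, we consider environments whose single-agent problems are easy.

**Definition 2.3.** A $(3,1)$-environment is *$K$-simple* if its P-MBED is at most $10K$ and $n_{\mathcal M}(\eta,\delta)\le10^3K\eta^{-2}\ln(20K/\delta)$ for all $\eta,\delta$. Let $N^K_{\mathcal F}(S,\varepsilon)$ be the supremum of $N(\mathcal M,\varepsilon)$ over $K$-simple environments with at most $S$ states and at most $S$ actions. We allow $S=\infty$.

## 3 Sequential Model Dimension

A tree of depth $D$ assigns a point $x_v$ and a threshold $\theta_v$ to each $v\in\{\pm1\}^{<D}$. A class *$\gamma$-shatters* the tree if every $\sigma\in\{\pm1\}^D$ has a *witness* $f_\sigma$ in the class with
$$\sigma_i\big(f_\sigma(x_{\sigma_{<i}})-\theta_{\sigma_{<i}}\big)\ge\gamma\qquad\text{for all }i\le D.$$
The supremum of such depths is $\mathrm{sfat}_\gamma$, which we set to $-1$ for the empty class. Requiring the labels to depend only on $|v|$ gives the fat-shattering dimension $\mathrm{fat}_\gamma$. For Boolean classes and $\gamma\le1/2$, these are the Littlestone and VC dimensions.

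A class is online learnable exactly when $\mathrm{sfat}_\gamma<\infty$ for all $\gamma>0$ (Rakhlin et al., 2015). It is PAC learnable exactly when $\mathrm{fat}_\gamma<\infty$ for all $\gamma>0$ (Alon et al., 1997). Both statements refer to agnostic learning.

**Definition 3.1.** For a set $B$ of trajectories, let $\Phi_M(\tilde\pi,\pi,B)=\mathbb P_{\tilde\pi,M(\pi)}(B)$. The *sequential model dimension* is
$$\dim_{\rm SM}(\mathcal M,\eta)=\mathrm{sfat}_\eta(\{\Phi_M:M\in\mathcal M\}).$$

**Proposition 3.2.**

(i) Every class satisfies $\dim_{\rm SM}(\mathcal M,\eta)\le\log_2|\mathcal M|$.

Now let $\mathcal M$ come from an $(H,L)$-environment with at most $S$ states and actions, and put $\Lambda=HL(1+L)^H$.

(ii) $\dim_{\rm SM}(\mathcal M,\eta)\le4\,\mathrm{sfat}_{\eta/(6\Lambda)}(\mathcal F)\ln(8\Lambda/\eta)$.

(iii) If $\mathcal F$ is PAC learnable, then $\dim_{\rm SM}(\mathcal M,\eta)\le S^{1+o(1)}$.

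(iv) In all cases, $\dim_{\rm SM}(\mathcal M,\eta)\le e^{O(S)}$.

The last two bounds are uniform over environments when $\mathcal F,H,L,\eta$ are fixed.

The proof is in Appx. A.

## 4 Sample Complexity of Learning in MFGs

### 4.1 Highlight of Main Results

**Theorem 4.1 (Characterization).** For any class $\mathcal F$, let $D_-=\mathrm{sfat}_{C\varepsilon}(\mathcal F)$ and $D_+=\mathrm{sfat}_{c\varepsilon}(\mathcal F)$. Suppose that $C\le D_-$ and $D_+<\infty$, and let $K=\lceil\log_2D_-\rceil$. Then
$$c\,\frac{D_-}{\varepsilon^2}\ \le\ N^K_{\mathcal F}(\infty,\varepsilon)\ \le\ C\,\frac{D_+}{\varepsilon^2}\log^3\frac{D_+}{\varepsilon}.$$

One single-agent problem in these games costs $O(\varepsilon^{-2}\log^2D_-)$ samples. So the sequential dimension is, up to logarithms, the factor by which equilibrium learning is harder.

**Theorem 4.2 (Trichotomy).** For every $\mathcal F$ and every sufficiently small fixed $\varepsilon$, the following holds as $S\to\infty$.

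| The class $\mathcal F$ is | $N^1_{\mathcal F}(S,\varepsilon)$ |
|---|---|
| online learnable | $O(1)$ |
| PAC learnable but not online learnable | between $\Omega(S)$ and $S^{1+o(1)}$ |
| not PAC learnable | $e^{\Theta(S)}$ |

**Small classes can be hard.** Thresholds on $[0,1]$ have one parameter and VC dimension one, but infinite Littlestone dimension. They generate games that need $\Omega(S)$ samples, although every frozen MDP can be learned from $O(1)$ samples. Thus $\log|\mathcal M|$ in HHK's theorem cannot be replaced by the VC dimension or pseudo-dimension of $\mathcal F$.

**Large classes can be easy.** Consider the functions $x\mapsto(1+\langle w,x\rangle)/2$, where $w,x$ lie in the unit ball of an infinite-dimensional Hilbert space. This class has infinite sup-norm covering numbers at small scales, but $\mathrm{sfat}_\gamma=\Theta(\gamma^{-2})$. Theorem 4.1 gives the rate $\widetilde\Theta(\varepsilon^{-4})$.

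**Lipschitz continuity alone is not enough.** By the third row, tabular Lipschitz MFGs can require $e^{\Omega(S)}$ samples even when the horizon, accuracy and P-MBED are constant.

### 4.2 Algorithm Design and Proof Sketch

The upper bounds follow from a result for arbitrary model classes. Set
$$\eta=\frac{\varepsilon}{32H(1+HL_r)},\qquad \mathrm{rk}(V)=\dim_{\rm SM}(V,\eta)\quad\text{for }V\subseteq\mathcal M.$$
A *ball of $V$ at $\pi$* is a set $\{M\in V:d_\pi(M,\widehat M)\le\eta\}$ with center $\widehat M\in\mathcal M$. It is *full* if its rank equals $\mathrm{rk}(V)$.

**Lemma 4.3 (Bridge policy).** Every nonempty $V\subseteq\mathcal M$ of finite rank has a policy $\pi$ that is an $\varepsilon$-NE of every model in every full ball of $V$ at $\pi$.

HHK glue their central models together using the fact that two majorities share a member. Two full balls can be disjoint, so we need a different reason. If full balls at nearby policies disagreed substantially on some event, that event would be the root of a deeper shattered tree. Hence they nearly agree, which is enough for a fixed-point argument.

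**Algorithm 1.** Let $D=\mathrm{rk}(\mathcal M)$ and $V=\mathcal M$. Repeat the following steps while $V\neq\emptyset$.

1. Choose a bridge policy $\pi$ for $V$.
2. Solve the single-agent problem at $\pi$ with parameters $(\eta,\delta/(D+1))$, obtaining $\widehat M$.
3. Let $V'$ be the ball of $V$ at $\pi$ with center $\widehat M$.
4. If $V'$ is full, return $\pi$. Otherwise set $V\leftarrow V'$.

**Theorem 4.4.** Suppose that Assumptions A and B hold and $D<\infty$. With probability $1-\delta$, Algorithm 1 returns an $\varepsilon$-NE after at most $D+1$ single-agent problems. It uses at most $(D+1)\,n_{\mathcal M}(\eta,\delta/(D+1))$ trajectories.

The proofs are in Appx. B.

## 5 Lower Bounds for Every Function Class

**Theorem 5.1.** Let $\gamma\in(0,1/2]$, and let $m,b,K$ be positive integers.

(i) Suppose that $b^K\ge m$ and $\mathrm{sfat}_\gamma(\mathcal F)\ge m(16b+1)$. Then some $K$-simple environment with at most $Cm$ states and $\max\{C,K\}$ actions has
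$$N(\mathcal M,c\gamma)\ge(m-3)/\gamma^2.$$

(ii) Suppose that $\mathrm{fat}_\gamma(\mathcal F)\ge8^m$. Then some $1$-simple environment with at most $Cm$ states and $C$ actions has
$$N(\mathcal M,c\gamma)\ge(2^m-2)/15.$$

We build a game whose equilibria reveal the end of a hidden path. Since its single-agent problems must be easy, the game can consult only a few statistics of $f$ at a time. These statistics must tell it whether a given node is on the path.

A *probe* is a triple $(x,\theta,\beta)$ with $\beta=\pm1$. Its *defect* under $f$ is
$$\mathrm{clip}\big(1-\beta(f(x)-\theta)/\gamma\big).$$
A *test* is a finite list of probes. Its value is their average defect, or zero if the list is empty.

A *layered graph* has a finite node set $U$, a depth for each node and a root at depth zero. Edges join consecutive depths, and every node has at most four neighbors. For a fixed $\ell\ge1$, a *route* is a path $z=(z_0,\dots,z_\ell)$ from the root with $z_j$ at depth $j$.

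**Definition 5.2.** A set $Z$ of routes is *$K$-testable* if each node $u$ has tests $e_{u,1},\dots,e_{u,K}$, and each $z\in Z$ has a function $f_z\in\mathcal F$, such that
$$\max_k e_{u,k}(f_z)=0\ \text{ for }u\in z,\qquad \max_k e_{u,k}(f_z)\ge\tfrac14\ \text{ for }u\notin z.$$

The main obstacle is that a shattered tree constrains each witness only along its own path. Elsewhere, the witness may imitate any other path. We overcome this by inserting random forced moves between the free ones. A witness that has left a path cannot predict that path's forced moves, so it fails about half of them.

**Lemma 5.3 (Tree code).** Under the hypotheses of Theorem 5.1(i), the complete binary tree of depth $m$ has a $K$-testable set of at least $(3/2)^m$ routes.

**Lemma 5.4 (From tests to games).** Let $Z$ be $K$-testable. There is a $K$-simple environment with $O(\log|U|)$ states and at most $\max\{C,K\}$ actions that has the following properties.

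(a) A known map sends every $c\gamma$-NE of $M_{f_z}$ to $z_\ell$, for all $z\in Z$.

(b) The frozen MDP $M_f(\pi)$ depends on $f$ only through the tests of at most ten nodes, which are determined by $\pi$.

(c) For each query, the trajectory law has KL divergence at most $\gamma^2/4$ from a law that does not depend on $f$.

In this game, half of the population spells out the codeword of a node. The other half runs the tests of that node and its neighbors. The rewards move the codeword forward along the route and send invalid codewords back to the root. The proofs are in Appx. C and D.

**Remark 5.5 (Richer feedback).** Our trajectories contain states and actions, which is all that HHK's algorithm uses. Adding Bernoulli reward observations changes only the constants, because each reward is either a known function of the state or within $O(\gamma)$ of $1/6$.

Suppose instead that a query reveals the whole frozen MDP. By (b), Theorem 5.1(ii) still holds. For Boolean classes in part (i), take $\gamma=\theta=1/2$ and $D=m(16b+1)$. A query then has at most $(D+1)^{10K}$ possible answers, so $\Omega(m/(K\log D))$ queries remain necessary.

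## 6 Conclusion

The statistical overhead of equilibrium learning in MFGs is governed by the dimension that characterizes online learning. This holds for every function class, in the worst case over environments. An individual game can be easier, for example if it is monotone.

Several questions remain. Our algorithm is not computationally efficient. The scale in Prop. 3.2(ii) shrinks exponentially with $H$, as does the scale of P-MBED in HHK's bound. We also do not know whether $K$ can be constant in Theorem 4.1, or whether the factor $S^{o(1)}$ in Theorem 4.2 can be removed.

---

## Appendix A. Proofs for the Sequential Model Dimension

**Lemma A.1.** Let the kernels of $M$ be $L$-Lipschitz in $\mu$, and let $M'$ be arbitrary. Given $(\tilde\pi,\pi)$, put
$$\Delta_h(s,a)=\|P_{M,h}(\cdot|s,a,\mu^\pi_{M',h})-P_{M',h}(\cdot|s,a,\mu^\pi_{M',h})\|_1.$$
Let $\bar\Delta$ be the average of the $2H$ numbers $A_h=\mathbb E_{\pi,M'(\pi)}\Delta_h$ and $\tilde A_h=\mathbb E_{\tilde\pi,M'(\pi)}\Delta_h$. Then
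$$\mathrm{TV}\big(\mathbb P_{\tilde\pi,M(\pi)},\mathbb P_{\tilde\pi,M'(\pi)}\big)\le H(1+L)^H\bar\Delta.$$

*Proof.* Let $\delta_h=\|\mu^\pi_{M,h}-\mu^\pi_{M',h}\|_1$. The frozen kernels differ by at most $L\delta_h+\Delta_h(s,a)$. Hence $\delta_1=0$ and $\delta_{h+1}\le(1+L)\delta_h+A_h$, which gives $L\sum_h\delta_h\le(1+L)^H\sum_hA_h$. Changing the kernels one step at a time bounds the total variation by $\frac12\sum_h(L\delta_h+\tilde A_h)$. ∎

**Proof of Proposition 3.2(i).** Two witnesses of an $\eta$-shattered tree differ by at least $2\eta$ at the node where their paths separate. So if $\mathcal M$ splits into $J$ cells, each of diameter at most $\eta$ in the sup norm on $\Phi$, then
$$\dim_{\rm SM}(\mathcal M,\eta)\le\log_2J.\tag{1}$$
Singleton cells give (i).

**Proof of (ii).** Write $\Phi_g$ for $\Phi_{M_g}$. Fix a function $g$ and a triple $\zeta=(\tilde\pi,\pi,B)$. Lemma A.1 with $M'=M_g$ and Definition 2.2 give a finitely supported law $p$, depending only on $g$ and $\zeta$, such that
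$$|\Phi_f(\zeta)-\Phi_g(\zeta)|\le\Lambda\,\mathbb E_p|f-g|\qquad\text{for all }f\in\mathcal F.\tag{2}$$

Let $\alpha=\eta/(6\Lambda)$. For a nonempty $V\subseteq\mathcal F$ with $\mathrm{sfat}_\alpha(V)=d<\infty$, define
$$g(x)=\sup\big\{t:\ \mathrm{sfat}_\alpha(\{f\in V:f(x)\ge t\})=d\big\}\in[0,1].$$
Both sets $V_x^\pm=\{f\in V:\pm(f(x)-g(x))\ge3\alpha\}$ have dimension less than $d$. For $V_x^+$ this follows from the definition of $g$. For $V_x^-$, note that $\{f\in V:f(x)\ge g(x)-\alpha\}$ has dimension $d$. If $V_x^-$ did too, the root $(x,g(x)-2\alpha)$ would yield a tree of depth $d+1$.

Put $\Gamma=8\Lambda/\eta$. We claim that in any depth-$n$ tree $\eta$-shattered by witnesses $\Phi_{f_\sigma}$, at most $(3/2)^n\Gamma^d$ paths have $f_\sigma\in V$. We prove this for all $V$ by induction on $n$. The case $n=0$ is trivial.

Let the root be $(\zeta,\theta)$, and assume by symmetry that $\Phi_g(\zeta)\le\theta$. The negative subtree contributes at most $(3/2)^{n-1}\Gamma^d$ paths. Suppose that the positive subtree contributes $W$ paths. By (2), each of their witnesses has $\mathbb E_p|f-g|\ge\eta/\Lambda=6\alpha$, and therefore
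$$\Pr_{x\sim p}\big(|f(x)-g(x)|\ge3\alpha\big)\ge3\alpha.$$
Thus, for some $x$, at least $3\alpha W$ of these witnesses lie in $V_x^+\cup V_x^-$. The induction hypothesis gives
$$W\le\frac{2}{3\alpha}(3/2)^{n-1}\Gamma^{d-1}=\tfrac12(3/2)^{n-1}\Gamma^d.$$
This proves the claim. Taking $V=\mathcal F$ gives $(4/3)^n\le\Gamma^d$, so $n\le4d\ln\Gamma$.

**Proof of (iv).** Let $\xi=\eta/(5\Lambda)$. Fix a $\xi$-net $\mathcal N$ of the simplex over $\mathcal S$ with at most $(3/\xi)^S$ points. If two models in $\mathcal M$ have kernels within $3L\xi$ whenever $\mu\in\mathcal N$, their kernels are within $5L\xi$ everywhere. By Lemma A.1, their functions $\Phi$ then differ by at most $\eta$.

There are at most $HS^2(3/\xi)^S$ tuples $(h,s,a,\mu)$ with $\mu\in\mathcal N$. Round the next-state law at each tuple to $\mathcal N$, and apply (1).

**Proof of (iii).** We use two published facts about a bounded class whose fat-shattering dimension is finite at every scale.

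- For fixed $\xi,\beta\in(0,1)$, its restriction to any $n\ge2$ points has a sup-norm $\xi$-cover of log-size $O(\log^{1+\beta}n)$ (Rudelson and Vershynin, 2006, Eq. (1.4)).
- Empirical means converge to expectations, uniformly over the class and over all distributions (Alon et al., 1997).

The class $\{|f-f'|:f,f'\in\mathcal F\}$ has subexponential covering numbers by the first fact. Its fat-shattering dimensions are therefore finite, and the second fact applies to it. So there is an $n_0=n_0(\mathcal F,\xi)$ such that, for every $\phi$, some $n_0$ points approximate all the means $\mathbb E_\phi|f-f'|$ within $\xi$.

Collect these points over all the tuples above. This gives $e^{O(S)}$ points, on which $\mathcal F$ has a $\xi$-cover of log-size $O(S^{1+\beta})$. Two functions assigned to the same cover element have $\mathbb E_\phi|f-f'|\le3\xi$ at every tuple. Their kernels are thus within $3L\xi$ on $\mathcal N$. Apply (1), and note that $\beta$ is arbitrary. ∎

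## Appendix B. Proofs for Algorithm 1

**Proof of Lemma 4.3.** A policy with no full ball satisfies the conclusion vacuously. So assume that every policy has a full ball.

*Step 1: nearby full balls agree.* Let $\rho(\pi,\pi')=\max_{h,s}\|\pi_h(\cdot|s)-\pi'_h(\cdot|s)\|_1$. In any model, the distances $\delta_h$ between the densities of $\pi$ and $\pi'$ satisfy $\delta_{h+1}\le(1+L_T)\delta_h+\rho(\pi,\pi')$. Hence there is a $\rho_0>0$ such that $\rho(\pi,\pi')<\rho_0$ implies
$$|\Phi_M(\tilde\pi,\pi,B)-\Phi_M(\tilde\pi,\pi',B)|\le\eta\qquad\text{for all }M,\tilde\pi,B.$$

Take full balls at two such policies $\pi,\pi'$, and fix $\zeta=(\tilde\pi,\pi,B)$. On the first ball, $\Phi_M(\zeta)$ stays within $\eta$ of some number $t$. On the second, it stays within $2\eta$ of some number $t'$.

If $|t-t'|\ge5\eta$, a threshold separates the two balls with margin $\eta$ on each side. Placing their shattered trees under the root $\zeta$ then gives a tree of depth $\mathrm{rk}(V)+1$, which is impossible. Therefore every $M$ in the first ball and every $M'$ in the second satisfy
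$$d_\pi(M,M')\le8\eta.\tag{3}$$

*Step 2: the fixed point.* Cover the compact policy space by finitely many open $\rho_0$-balls with centers $\pi_i$. Let $(\lambda_i)$ be a subordinate continuous partition of unity, and choose $M_i$ in a full ball at $\pi_i$. Write $Q^{M,\pi}_h$ for the optimal action-value function of $M(\pi)$, which is continuous in $\pi$. Set
$$\bar Q^\pi_h=\sum_i\lambda_i(\pi)\,Q_h^{M_i,\pi}.$$
The correspondence that sends $\pi$ to the policies greedy for $\bar Q^\pi$ has nonempty convex values and a closed graph. Kakutani's theorem gives a policy $\pi$ that is greedy for $\bar Q^\pi$.

*Step 3: the Nash gap.* Let $M$ lie in a full ball at this $\pi$, and suppose $\lambda_i(\pi)>0$. By (3), the densities of $\pi$ in $M$ and $M_i$ differ by at most $16\eta$ in $\ell_1$. So, for any policy, the expected reward from step $h$ onward differs between $M(\pi)$ and $M_i(\pi)$ by at most $8\eta+16HL_r\eta$.

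The quantity $\mathbb E_{\tilde\pi,M(\pi)}Q_h^{M,\pi}(s_h,a_h)$ is the maximum of this expected reward over policies that agree with $\tilde\pi$ through step $h$. The same holds for $M_i$. Changing the measure in the expectation of $Q_h^{M_i,\pi}$ costs a further $8\eta$. Averaging over $i$ gives, for all $\tilde\pi$ and $h$,
$$\big|\mathbb E_{\tilde\pi,M(\pi)}\big[(Q_h^{M,\pi}-\bar Q^\pi_h)(s_h,a_h)\big]\big|\le16\eta(1+HL_r).\tag{4}$$

Let $\pi^*$ be a deterministic policy that is greedy for $Q^{M,\pi}$. The suboptimality of $\pi$ in $M(\pi)$ equals
$$\sum_h\mathbb E_{\pi,M(\pi)}\big[Q_h^{M,\pi}(s_h,\pi_h^*(s_h))-Q_h^{M,\pi}(s_h,a_h)\big].$$
With $\bar Q^\pi$ in place of $Q^{M,\pi}$, every summand is nonpositive. Apply (4) twice at each step: once to $\pi$, and once to the policy that switches from $\pi$ to $\pi^*$ at that step. The sum is at most $32H\eta(1+HL_r)=\varepsilon$. ∎

**Proof of Theorem 4.4.** With probability $1-\delta$, the first $D+1$ calls all succeed. On this event $M^*\in V'$ after every call, so the rank stays nonnegative and can drop at most $D$ times. When it does not drop, $M^*$ lies in a full ball, and Lemma 4.3 applies. ∎

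## Appendix C. Construction of the Hard Games

### C.1 Proof of Lemma 5.3

Fix a $\gamma$-shattered tree of depth $m(16b+1)$. Identify the edge that leaves $v$ in direction $\beta$ with the probe $(x_v,\theta_v,\beta)$. A witness has defect zero on every edge of its own path. Under any function, at least one of the two edges leaving each node has defect one.

Let $U=\{\pm1\}^{\le m}$. For each nonempty $u\in U$, draw an independent uniform *block* $c_u\in\{\pm1\}^{16b}$. Encode a string $u$ of length $j$ as the path
$$\mathrm{Enc}(u)=u_1\,c_{u_{\le1}}\;u_2\,c_{u_{\le2}}\cdots u_j\,c_{u}$$
in the shattered tree. The test $e_{u,k}$ consists of the edges in the last $\min\{j,b^{k-1}\}$ blocks of this path. The root has empty tests.

For a route $z$ with leaf $z_m$, let $f_z$ be the witness of $\mathrm{Enc}(z_m)$. All tests of nodes on $z$ vanish under $f_z$. Call $z$ *good* if every node off $z$ has a test of value at least $1/4$ under $f_z$.

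Fix $z$ and condition on the blocks of its nodes. This determines $f_z$. Consider a node $u$ that first leaves $z$ at depth $i$, and let $n=|u|-i+1\le m$. Choose the largest $k\le K$ with $b^{k-1}\le n$. Since $b^K\ge m$, we have $n\le b^k$. So $e_{u,k}$ has $16b^k\ge16n$ probes, and all of them belong to blocks of nodes off $z$.

Reveal the unconditioned bits of $\mathrm{Enc}(u)$ in order. Before each bit, designate a direction that has defect one under $f_z$. The indicators that the designated directions are taken are independent fair bits. Hoeffding's inequality gives
$$\Pr\big(e_{u,k}(f_z)<\tfrac14\big)\le e^{-2n}.$$
There are at most $2^{n-1}$ nodes with given $i$ and $n$. Hence the probability that some node leaving $z$ at depth $i$ has all its tests below $1/4$ is at most
$$\sum_{n\ge1}2^{n-1}e^{-2n}<\tfrac14.$$

For different $i$, these events depend on disjoint sets of blocks, so they are conditionally independent. Thus $z$ is good with probability at least $(3/4)^m$. The expected number of good routes is at least $(3/2)^m$, and some choice of blocks gives at least this many. ∎

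### C.2 A Map That Follows a Route

Let $Y=\{y\in[0,1]^U:\sum_uy(u)\le1\}$, with the sup norm. The *mass* of an edge is the sum of $y$ over its endpoints. A node is *heavy* if $y(u)>0.3$. A heavy node is an *anchor* if it lies on an edge of mass at least $0.8$.

Fix a route $z$. For $t\in[0,\ell]$, let $P_z(t)\in Y$ give weight $[1-|t-j|]_+$ to $z_j$ and zero to all other nodes. Extend $P_z$ constantly outside $[0,\ell]$.

Let $\omega=\omega_z(y)$ be the largest mass of an edge of $z$. If $\omega\ge0.8$, all heavy nodes lie on a maximizing edge, and one of them has weight at least $0.4$. In that case, define
$$t=\frac{\sum_j j\,[y(z_j)-0.3]_+}{\sum_j[y(z_j)-0.3]_+}.$$
The denominator is at least $0.2$. Put
$$\lambda=\mathrm{clip}(20\omega-16),\qquad \sigma=2\,\mathrm{clip}(20\omega-17)-1,$$
$$G_z(y)=(1-\lambda)P_z(0)+\lambda P_z(t+\sigma).$$
For $\omega<0.8$, set $G_z(y)=P_z(0)$. In all cases, $G_z(y)$ is a probability vector with at most three nonzero entries.

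**Lemma C.1.**

1. $G_z$ is $O(1)$-Lipschitz on $Y$.
2. If $\|y-G_z(y)\|_\infty\le0.04$, then $y(z_\ell)\ge0.96$.
3. If $z$ and $z'$ contain the same nodes among the anchors of $y$ and their neighbors, then $G_z(y)=G_{z'}(y)$.

*Proof.* (1) It suffices to consider $\|y-y'\|_\infty\le0.05$. If one point has $\omega<0.8$, then the other has $\lambda\le40\|y-y'\|_\infty$, and the claim follows. Otherwise, some $z_j$ is heavy for both points, so all their heavy nodes have indices in $\{j-1,j,j+1\}$. Then $t-j$ is a ratio of bounded $O(1)$-Lipschitz functions, with denominator at least $0.2$. The maps $\lambda$, $\sigma$ and $P_z$ are also $O(1)$-Lipschitz.

(2) If $G_z(y)=P_z(t')$ for some $t'$, then $\omega\ge0.92$. This rules out three cases: $\omega\le0.8$; $0.85\le\omega\le0.9$; and $0.8<\omega<0.85$ with $t\le1$.

If $0.8<\omega<0.85$ and $t>1$, then $\sigma=-1$. The deepest heavy node has index at least $t$, so $G_z(y)$ gives it weight zero. This is a contradiction.

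Hence $\omega>0.9$ and $G_z(y)=P_z(t+1)$. The shallowest heavy node has index at most $t$, so it would get weight zero if $t+1\le\ell$. Therefore $G_z(y)=P_z(\ell)$.

(3) The claim is clear if both routes have $\omega<0.8$. Otherwise, say $\omega_z\ge0.8$. The heavy endpoints of a maximizing edge are anchors, so that edge also lies on $z'$. Thus $\omega_{z'}\ge\omega_z$, and equality follows by symmetry. Both routes contain all the heavy nodes, so they have the same $t$. Finally, $P_z(t+\sigma)$ is supported on the heavy nodes and their neighbors along $z$, and the two routes agree there. ∎

### C.3 Proof of Lemma 5.4

**Codewords.** Let $\xi=10^{-4}$, $J=2/\xi$, $Q=J^2$ and $n=\lceil6Q\ln|U|\rceil$. Choose words $W(u)\in[Q]^n$, one for each node, such that any two agree in at most $2n/Q$ positions. A random choice succeeds with positive probability, because each pair fails with probability at most $e^{-n/(3Q)}\le|U|^{-2}$.

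**States.** There are two kinds of agents.

- *Writers* start at a state $i\in[n]$, each with probability $1/(2n)$. At step 1 they choose $a\in[Q]$ and move to the state $(i,a)$.
- *Testers* start at a state $(p,\iota)\in\{0,1\}\times[5]$, each with probability $1/20$. At step 2 they choose $k\in[K]$ and move to a state $(p,\iota,o)$, where the bit $o$ is drawn as described below.

All other transitions leave the state unchanged. The action set is $[\max\{Q,K\}]$, and an out-of-range action is read as action 1. There are $O(\log|U|)$ states.

**Decoding the population.** For any density $\mu$, define
$$\nu_i(a)=\frac{\mu(i,a)}{\max\{1/(2n),\sum_{a'}\mu(i,a')\}},\qquad \mathrm{agr}(u)=\frac1n\sum_i\nu_i(W(u)_i),$$
and let $y(u)=[\mathrm{agr}(u)-\xi]_+$. Radial projection onto a norm ball is 2-Lipschitz, so $\mu\mapsto y$ is 4-Lipschitz from $\ell_1$ to $\ell_\infty$.

Take any $j\le J$ distinct nodes. At position $i$, the sum of $\nu_i(W(u)_i)$ over these nodes is at most one plus the number of pairs that agree there. Averaging over $i$ gives
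$$\sum_u\mathrm{agr}(u)\le1+j(j-1)/Q\le1+j\xi/2.$$
It follows that fewer than $J$ nodes have $y(u)>0$, and that $\sum_uy(u)\le1$. In particular, $y\in Y$.

**The unknown transition.** List each node $u$ and its neighbors as $u^1,\dots,u^5$, with repetitions if needed. Let $\mathrm{mass}(u)$ be the largest mass of an edge at $u$, or zero if there is no such edge. Define the gate
$$w_u(y)=\mathrm{clip}\big(25\min\{y(u)-0.25,\ \mathrm{mass}(u)-0.75\}\big).$$
At most one node of each depth parity has a positive gate, since two such nodes would force $\sum_uy(u)>1$. If $u$ is an anchor of $y$ and $\|y-y'\|_\infty\le0.005$, then $w_u(y')=1$.

Let $\tau=c_0\gamma$ for a small constant $c_0\le1/4$. A tester at $(p,\iota)$ that chooses $k$ receives $o=1$ with probability
$$\frac12+\tau\sum_{u\text{ of parity }p}w_u(y)\,e_{u^\iota,k}(f).\tag{5}$$
This can be implemented by evaluating $f$ at one uniformly drawn probe.

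Defects are $(1/\gamma)$-Lipschitz in $f(x)$, so condition 2 of Definition 2.2 holds with $L=1$. The sum in (5) equals its largest term, so it is $O(1)$-Lipschitz in $\mu$. For small enough $c_0$, the kernel is therefore 1-Lipschitz in $\mu$.

**Rewards.** Only step 3 carries rewards. A tester receives $o/3$. For the writers, first define
$$q_{p,\iota}(\mu)=\frac{20\,\mu(p,\iota,1)-1/2}{\tau}.$$
Say that $(y,q)$ *matches* $z\in Z$ if, for every node $u$ with $w_u(y)=1$ and every $\iota$,
$$q_{p(u),\iota}=0\ \text{ when }u^\iota\in z,\qquad q_{p(u),\iota}\ge\tfrac18\ \text{ when }u^\iota\notin z.$$
Here $p(u)$ is the parity of the depth of $u$. On matching pairs, put $G(y,q)=G_z(y)$.

This map is well defined and $O(1)$-Lipschitz. To see this, let $(y,q)$ match $z$ and $(y',q')$ match $z'$, with the two pairs within $0.005$ in the sup norm. Every anchor of $y$ has gate one at both $y$ and $y'$. So $z$ and $z'$ agree on these anchors and their neighbors. Lemma C.1(3) gives $G_z(y)=G_{z'}(y)$, and Lemma C.1(1) gives the Lipschitz bound. For more distant pairs, the bound holds because $G$ is bounded.

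For densities whose pair $(y,q)$ matches some route, define
$$R_{i,a}(\mu)=\sum_{u:\,W(u)_i=a}\big(G(y,q)-y\big)(u)\in[-1,1].$$
The vectors $G$ and $y$ have $O(1)$ nonzero entries, so $R_{i,a}$ is $O(1/\tau)$-Lipschitz on these densities. By McShane's extension theorem, followed by truncation, it extends to all densities with the same Lipschitz constant and the same range.

A writer at $(i,a)$ receives $1/6+c_1\tau R_{i,a}(\mu)$. We choose the constant $c_1$ small enough that this reward is 1-Lipschitz and lies in $[0,1/3]$. All remaining rewards are zero. The reward function does not depend on $f$.

**Proof of (a).** Let $\pi$ be an $\varepsilon$-NE of $M_{f_z}$. The vector $y$ is the same at steps 2 and 3, and is determined by $\pi$ alone. Evaluate $q$ at step 3.

Suppose that $w_u(y)=1$. Then $q_{p(u),\iota}$ is the average of $e_{u^\iota,k}(f_z)$ under the testers' choice of $k$. It is therefore zero if $u^\iota\in z$. Otherwise, switching to the best test at the state $(p(u),\iota)$ gains at least $\frac{\tau}{60}(\frac14-q_{p(u),\iota})$. So $(y,q)$ matches $z$ whenever $\varepsilon\le\tau/480$.

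Now let $G=G_z(y)$ and $d=G-y$, so that $\|d\|_1\le2$. Consider the deviation in which a writer at $i$ draws $u\sim G$ and plays $W(u)_i$. Its agreements $\mathrm{agr}'$ and those of $\pi$ satisfy
$$\mathrm{agr}'(u)\in[G(u),\,G(u)+2/Q],\qquad \mathrm{agr}(u)\in[y(u),\,y(u)+\xi].$$
Since $2/Q\le\xi$, the deviation gains
$$\frac{c_1\tau}{2}\sum_ud(u)\big(\mathrm{agr}'(u)-\mathrm{agr}(u)\big)\ \ge\ \frac{c_1\tau}{2}\big(\|d\|_2^2-2\xi\big).$$
This gain is at most $\varepsilon$. For $\varepsilon=c\gamma$ with $c$ small, we obtain $\|d\|_\infty\le0.04$. By Lemma C.1(2), $z_\ell$ is the unique maximizer of $y$.

**Proof of (b) and (c).** The function $f$ enters only through (5). At most two nodes have positive gates, and they are determined by $\pi$. This proves (b). For (c), compare with the trajectory law in which $o$ is a fair bit. The KL divergence is at most $4\tau^2\le\gamma^2/4$.

**Simplicity.** Given $\pi$, the frozen kernels have just the $10K$ unknown probabilities in (5). For each $k$, run $\lceil800\eta^{-2}\ln(20K/\delta)\rceil$ trajectories in which testers choose $k$. By Hoeffding's inequality, this estimates all $10K$ probabilities within $\eta/2$, with probability $1-\delta$. Any model in $\mathcal M$ within $\eta/2$ of these estimates is within $\eta$ of $M^*$ in $d_\pi$.

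Finally, the state-action pairs with unknown kernels fall into at most $10K$ groups, and the pairs in a group have identical kernels in every model. An eluder sequence contains at most one pair from each group and no pair with a known kernel. So P-MBED is at most $10K$. ∎

## Appendix D. Proofs of the Main Theorems

**Proof of Theorem 5.1(i).** Apply Lemmas 5.3 and 5.4, and draw $z$ uniformly from $Z$. By Lemma 5.4(c) and the chain rule, $T$ adaptive queries carry mutual information at most $T\gamma^2/4$ about $z$. By Lemma 5.4(a), a successful learner identifies $z$. Fano's inequality gives
$$\tfrac23\,m\ln\tfrac32\le T\gamma^2/4+\ln2.$$
Hence $T\ge(m-3)/\gamma^2$. ∎

**Proof of Theorem 5.1(ii).** Let $\ell=m2^m$ and $U=\{0,\dots,\ell\}\times\{\pm1\}^m$, so that $|U|\le8^m$. Join $(j,v)$ to the two nodes $(j+1,v_2\cdots v_m\beta)$ with $\beta=\pm1$, and fix a root at depth zero. A route is then a string of $\ell$ bits, and each of its nodes records the last $m$ bits.

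Assign each node $u$ its own point $x_u$ of a $\gamma$-shattered set, with threshold $\theta_u$. Give $u$ the single probe $(x_u,\theta_u,+1)$. By shattering, every route $z$ has a function $f_z$ whose tests equal zero on $z$ and one off $z$. Apply Lemma 5.4. By part (b), $T$ trajectories can be simulated with $T'=10T$ questions of the form "is $u$ on $z$?".

Draw $z$ uniformly, and split its bits into $2^m$ blocks of length $m$. Assume that $T'<2^m$, since otherwise we are done. Consider a modified process that answers the $t$-th question truthfully if its depth is at most $tm$, and answers "no" otherwise.

In this process, the $t$-th question depends only on the first $t-1$ blocks and on independent randomness. At any depth greater than $tm$, the node of $z$ is uniform and independent of those blocks. So each answer is false with probability at most $2^{-m}$. The final output is independent of the last block, so it identifies $z_\ell$ with probability at most $2^{-m}$.

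The real success probability is therefore at most $(T'+1)2^{-m}$. For this to reach $2/3$, we need $T\ge(2^m-2)/15$. ∎

**Proof of Theorem 4.1.** For the lower bound, apply Theorem 5.1(i) with $\gamma=C\varepsilon$, $b=2$ and $m=\lfloor D_-/33\rfloor$. Here $\gamma\le1/2$ because $D_-\ge1$.

For the upper bound, $H=3$ and $L=1$ give $\eta=\varepsilon/384$ and $\Lambda=24$. By Theorem 4.4 and Prop. 3.2(ii), $O(D_+\log(2/\varepsilon))$ single-agent problems suffice. Each costs $O(\varepsilon^{-2}\log^2(D_+/\varepsilon))$ trajectories. ∎

**Proof of Theorem 4.2.** In a 1-simple environment, Theorem 4.4 gives $N(\mathcal M,\varepsilon)=O(\varepsilon^{-2}(D+1)\log(D+2))$, where $D=\dim_{\rm SM}(\mathcal M,\varepsilon/384)$. The three upper bounds follow from parts (ii), (iii) and (iv) of Prop. 3.2.

If $\mathcal F$ is not online learnable, then $\mathrm{sfat}_\gamma(\mathcal F)=\infty$ for some $\gamma$. For $\varepsilon\le c\gamma$, Theorem 5.1(i) with $K=1$ and $b=m=\lfloor S/C\rfloor$ gives the bound $\Omega(S)$.

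If $\mathcal F$ is not PAC learnable, then $\mathrm{fat}_\gamma(\mathcal F)=\infty$ for some $\gamma$. For $\varepsilon\le c\gamma$, Theorem 5.1(ii) with $m=\lfloor S/C\rfloor$ gives the bound $e^{\Omega(S)}$. ∎
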